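\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{assm}{Assumption}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Typical Topology and Welfare of Large Networks Formed under Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What network should one expect when agents must link in order to learn what others are worth? Song and van der Schaar showed that suitably chosen sequences of meetings produce networks that are impossible under complete information. We determine what happens in their model \textit{with probability tending to one} when $N$ agents meet uniformly at random. We assume that the decay factor and the link cost are fixed, that values are bounded away from zero and infinity, and that a stranger's expected value covers the cost of a link.

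Information is complete after $N^{11/10}$ periods. Yet from then on every meeting yields a link, whatever the types, until close to a sharp threshold of $\sqrt{N^3\log N/8}$ periods. At the threshold the network is essentially an Erd\H{o}s--R\'enyi graph in which almost all pairs are within distance two. The agents' own decisions keep almost all pairs this close until period $\theta N^2\log N$, for every $\theta<1/4$. If only $o(N)$ agents are so valuable that a direct link to them is worth its cost even at distance two, welfare throughout this time is asymptotically \textit{first best}. This holds even for populations in which complete information would allow no link at all.

We also obtain infinite-horizon results when decay is very weak, or when agents make errors at a rate that vanishes slowly enough. The infinite-horizon limit with fixed decay and no errors remains open.
\end{abstract}

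\section{Introduction}

Which networks are likely to form when agents do not know in advance what their partners are worth? Song and van der Schaar \cite{SV} introduced incomplete information into a dynamic version of the connections model of \cite{JW}. They found that early mistakes can become self-supporting: by the time two agents reconsider a disappointing link, it may lead to so many others that both keep it. A connected network can therefore arise among agents who would never have linked had they known each other.

These are possibility results, proved by choosing the order in which agents meet. In the model that order is random, and the evidence in \cite{SV} that the effect is likely comes from a simulation. This leaves three questions. Is the effect typical? Which topology does the process actually select? And how much welfare does ignorance create or destroy?

We answer these questions for a large population of $N$ agents, over a horizon of order $N^2\log N$ periods. We keep the model of \cite{SV}, with fixed decay and cost. We assume that values are bounded away from zero and infinity, and that a stranger's expected value covers the link cost. The following statements hold with probability tending to one, \textit{for every type vector}.

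First, the topology is that of a random graph (Theorem \ref{thm:top}). After a short initial phase everybody knows everybody, and nevertheless nobody is refused. This continues until close to period $t^*=\sqrt{N^3\log N/8}$. Growth then stops abruptly, except among \textit{high-value} agents, those who are worth a direct link even to someone at distance two.

Second, the network repairs itself (Theorem \ref{thm:pers}). For every $\theta<1/4$, until period $\theta N^2\log N$ it stays connected and keeps almost all pairs within distance two. It also stays sparse, apart from links between high-value agents. By the end of this horizon the average pair has met about $2\theta\log N$ times, and the links that have escaped review are far too few to explain the short distances.

Third, incomplete information has a first-order effect on welfare (Theorem \ref{thm:welf}). If high-value agents are a vanishing fraction of the population, welfare from $t^*$ to the end of the horizon is $1-o(1)$ times the maximum over \textit{all} networks. Under complete information, every \textit{low-value} agent, one whose value is below the link cost, stays isolated. When such agents are a positive fraction of the population, almost everyone is better off under incomplete information. When all agents are low-value, incomplete information raises welfare from zero to asymptotically first best.

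Two mechanisms produce these results. The first is contagion. Links between strangers give some agents many neighbors by chance. These agents are attractive whatever their own value, their neighbors become attractive in turn, and the effect spreads to everyone. The second is mutual need. As long as no two large groups are cut off from each other, two agents who are each far from many others will usually both gain from linking.

Our main theorems do not describe the limit $t\to\infty$ for fixed $N$. We obtain infinite-horizon results in two other settings. With very weak decay we identify the ultimate network and show that a positive fraction of the low-value agents stay linked forever. With errors whose rate vanishes more slowly than $\log N/N$, the efficiency result holds in the stationary distribution.

\section{Literature Review}

The conflict between stability and efficiency in the connections model goes back to \cite{JW}. In a process closely related to ours, Watts \cite{Watts} showed that for intermediate costs the probability of reaching the efficient star vanishes as the population grows, and that for high costs no link forms. Jackson and Watts \cite{JWa} added errors and let their rate vanish in a fixed population. Our results show that, over the horizon we study, failing to build a star costs a vanishing share of welfare, and that incomplete information removes the obstacle posed by high costs.

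The closest work is \cite{SV}. The model is theirs, as is the idea that indirect benefits can lock in links formed by mistake. Their welfare comparison concerns the best stable network that some sequence of meetings can reach, whereas ours concerns the network that random meetings produce. Later work has added biased beliefs \cite{ZC} and gradual learning of reputations \cite{ZV}. Foresighted agents are studied in \cite{DGR} and \cite{SV2}; the latter sustains efficient networks by means of patience, public signals and punishments. Our agents are myopic and use none of these devices.

Several papers derive random graphs from incentives. In Golub and Livne \cite{GL}, agents choose how intensively to socialize before links are realized, and the value of friends of friends can yield degrees of order $\sqrt N$. The same force sets the scale of our threshold, but here each realized link needs the consent of two informed agents and can be severed. Mele \cite{Mele} and Betancourt \cite{Bet} obtain large-population limits for dense networks when noisy link revision admits a potential function. Ehrhardt, Marsili and Vega-Redondo \cite{EMV} find self-sustaining connectivity in reduced-form models with exogenous link decay. We know of no earlier result that gives the typical topology or welfare of the process in \cite{SV}.

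The probabilistic tools we use are standard: Chernoff bounds and elementary facts on random graphs \cite{JLR}, Prim's exploration of a minimum spanning tree, the expansion property of being ``joined'' (see \cite{Mont}), and exponential drift bounds \cite{Hajek}.

Section 3 recalls the model, and Section 4 contains the three theorems. Section 5 treats the infinite horizon, and Section 6 concludes. Lemmas and propositions are proved in the Appendix.

\section{Model}

\subsection{Networks and Payoffs}

The agents are $I=\{1,\dots,N\}$. Agent $i$ has a private type $k_i$, drawn independently from a common prior, and a \textit{value} $f_i=f(k_i)$. A network $\g$ is a set of undirected links $ij$. Let $d_{ij}$ be the distance between $i$ and $j$, with $d_{ij}=\infty$ if they are not connected. Given a decay factor $\delta\in(0,1)$ and a cost $c>0$, payoffs are
\[
u_i(\g)=\sum_{j\ne i}\delta^{d_{ij}-1}f_j-c\,\#\{j:ij\in\g\}.
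\]
Welfare is $W(\g)=\sum_iu_i(\g)$, and $W^*$ is its maximum over all networks.

As in \cite{SV}, agent $i$ is \textit{low-value} if $f_i<c$, \textit{high-value} if $(1-\delta)f_i\ge c$, and \textit{medium-value} otherwise. There are $n_l$ low-value and $n_h$ high-value agents. A pair or link is \textit{ordinary} unless both its members are high-value. A pair is \textit{far} if its distance is at least three, and $F_i(\g)$ is the set of agents far from $i$.

\subsection{Dynamic Network Formation Game}

The network starts empty. In each period $t=1,2,\dots$ a uniformly random pair \textit{meets}, independently of the past. Each of the two observes the other's component. An agent \textit{consents} if his expected current payoff with the link is at least his payoff without it. The meeting ends with a link if both consent, and without one otherwise. This is the stable optimistic equilibrium of \cite{SV}. We write $\g(t)$ for the network after period $t$.

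Beliefs follow the simple updating rule of \cite{SV}. Agents who have ever been connected know each other's types. Other agents are \textit{strangers}, and assess each other at the prior mean $\E[f(x)]$. Under complete information all types are known from the start.

\begin{assm}\label{a}
The prior, $f$, $\delta$ and $c$ do not depend on $N$. Values lie in an interval $[a,b]$ with $0<a\le b<\infty$, and $\E[f(x)]\ge c$.
\end{assm}

If $\E[f(x)]<c$, no link ever forms under incomplete information. We maintain Assumption \ref{a} throughout, except that $\delta$ depends on $N$ in Proposition \ref{prop:tree}.

We condition on the type vector $\kappa=(k_1,\dots,k_N)$. An event holds \textit{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$, along every sequence of type vectors satisfying the stated hypotheses. Error terms are uniform over the stated ranges of $t$. Logarithms are natural, and $\gamma$ denotes a positive constant that may change from line to line.

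\section{Analysis}

\subsection{Consent and Meetings}

Our theorems use only the following facts about behavior.

\begin{lem}\label{lem:consent}
Let $r=\lceil c/(\delta^2(1-\delta)a)\rceil$. Suppose that $i$ and $j$ meet, and let $\g$ be the current network with the link $ij$, if any, removed.
\begin{enumerate}
\item If $i$ and $j$ are strangers, both consent.
\item Agent $i$ consents if $j$ has at least $r$ neighbors in $F_i(\g)$. He also consents if at least $r$ agents are within distance two of $j$ and at distance at least four from $i$.
\item If $j$ is high-value, $i$ consents. If $j$ is not high-value, and neither $j$ nor any neighbor of $j$ lies in $F_i(\g)$, then $i$ refuses.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

In particular, two high-value agents are linked from their first meeting on.

In proofs we use continuous time $\tau$. Each pair meets at the points of an independent Poisson process of rate one, and $\g_\tau$ is the network at time $\tau$. The sequence of meetings has the required law. The number of periods up to time $\tau$ is Poisson with mean $\tau\binom N2$, and its concentration lets us pass between times and periods. We write $G(N,p)$ for the random graph in which pairs are linked independently with probability $p$.

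The \textit{meeting graph} $M_\tau$ consists of the pairs that have met by time $\tau$. It has law $G(N,1-e^{-\tau})$ and contains $\g_\tau$. Define times $\tau_0<\tau_1<\tau^*<\tau_2$ by
\[
\tau_0=N^{-9/10},\quad N\tau_1^2=\tfrac12\log N-2\log\log N,\quad N(\tau^*)^2=\tfrac12\log N,\quad \tau_2=\frac{3}{\log^3N}.
\]
For $\tau_0<\sigma\le\tau$, let $B(\sigma,\tau)$ consist of the pairs that meet in $(\tau_0,\sigma]$ and do not meet in $(\sigma,\tau]$. It has law $G(N,p)$ with
\begin{equation}\label{eq:p}
p=(1-e^{-(\sigma-\tau_0)})\,e^{-(\tau-\sigma)}.
\end{equation}
If every meeting in $(\tau_0,\sigma]$ ends with a link, then
\begin{equation}\label{eq:sandwich}
B(\sigma,\tau)\subset\g_u\subset M_\tau\qquad\text{for all }u\in[\sigma,\tau].
\end{equation}

\subsection{The Typical Topology}

Let $t^*=\sqrt{N^3\log N/8}$, so that $t^*\sim\tau^*\binom N2\sim\tau_1\binom N2$.

\begin{thm}\label{thm:top}
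Fix $\varepsilon>0$. For any $\kappa$, w.h.p.:
\begin{enumerate}
\item Information is complete by period $N^{11/10}$, and every meeting from that period until period $(1-\varepsilon)t^*$ ends with a link.
\item For all $t$ with $t^*\le t\le N^2/\log^3N$, the set of ordinary links of $\g(t)$ differs in $o(t^*)$ elements from the set of ordinary pairs that met by period $t^*$.
\end{enumerate}
\end{thm}

Thus, when $n_h=o(N)$, all but $o(N)$ agents have $(1+o(1))\sqrt{N\log N/2}$ ordinary links in the range of part 2. Low-value agents are as well connected as medium-value agents.

The proof rests on two lemmas. The first describes the outcome of the contagion, and it is the only place where incomplete information is needed.

\begin{lem}\label{lem:ignite}
W.h.p., every meeting in the time interval $(\tau_0,N^{-3/4}]$ ends with a link.
\end{lem}
\begin{proof}See Appendix.\end{proof}

For a graph $G$ on $I$ and $i\neq j$, let $D_{ij}(G)$ be the set of agents $k\ne j$ who are far from $i$ once agent $j$ is deleted from $G$. This set does not depend on the pairs containing $j$.

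\begin{lem}\label{lem:far}
Let $G$ have law $G(N,p)$ with $p\le\tau^*$. Then $|D_{ij}(G)|=(1+o(1))Ne^{-Np^2}$, uniformly in $p$, except with probability $\exp(-N^{1/10})$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
\textit{Step 1: a sufficient condition for consent.} Let $N^{-3/4}\le\sigma\le\tau\le\tau^*$. Call the ordered pair $(i,j)$ \textit{$(\sigma,\tau)$-safe} if at least $r$ neighbors of $j$ in $B(\sigma,\tau)$ lie in $D_{ij}(M_\tau)$. A path of length at most two from $i$ to $k\ne j$ that avoids the link $ij$ also avoids $j$. So if \eqref{eq:sandwich} holds and $(i,j)$ is safe, Lemma \ref{lem:consent}(2) shows that $i$ consents at every meeting with $j$ in $(\sigma,\tau]$.

Safety is independent of the meetings of the pair $ij$. Given $D_{ij}(M_\tau)$, the number of neighbors in question is binomial. By Lemma \ref{lem:far} and \eqref{eq:p}, its mean is $(1+o(1))\lambda$, where $\lambda=N\sigma e^{-N\tau^2}$, outside the exceptional event of that lemma. When $\lambda\to\infty$, the Chernoff bound gives
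\begin{equation}\label{eq:unsafe}
\PP\big((i,j)\text{ is not safe}\big)\le e^{-\lambda/4}+\exp(-N^{1/10}).
\end{equation}

\textit{Step 2: growth.} Divide $[N^{-3/4},\tau_1]$ into at most $N$ intervals $[\sigma,\tau]$ of length at most $1/N$. On each of them $N\tau^2=N\sigma^2+o(1)$. The function $N\sigma e^{-N\sigma^2}$ is unimodal. It has order $N^{1/4}$ at the left end of the range and order $\log^{5/2}N$ at the right end. Hence $\lambda\ge\log^2N$ on every interval, and by \eqref{eq:unsafe} w.h.p.\ all pairs are safe for all intervals. Starting from Lemma \ref{lem:ignite}, induction over the intervals shows that w.h.p.
\begin{equation}\label{eq:all}
\text{every meeting in }(\tau_0,\tau_1]\text{ ends with a link.}
\end{equation}
The graph $B(3\tau_0/2,3\tau_0/2)$ is connected w.h.p., so information is complete at time $3\tau_0/2$. This time precedes period $N^{11/10}$ w.h.p., and part 1 follows.

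\textit{Step 3: few pairs are far at time $\tau^*$.} Put $B=B(\tau_1,\tau_2)$ and $B'=B(\tau^*,\tau^*)$. Their link probabilities $p$ and $p'$ satisfy
\[
p\sim p'\sim\tau^*,\qquad e^{-Np^2}\sim N^{-1/2}\log^2N,\qquad e^{-Np'^2}\sim N^{-1/2}.
\]
Call a link of $B'$ \textit{bad} if one of its two orderings is not $(\tau_1,\tau^*)$-safe. Under \eqref{eq:all}, every link of $B'$ that is not bad belongs to $\g_{\tau^*}$. Here $\lambda\sim\sqrt{\log N/2}$. By the independence noted in Step 1, the expected number of bad links is at most $N^2\tau^*e^{-\gamma\sqrt{\log N}}$. So w.h.p.\ there are at most $N^{3/2}/\log^3N$ of them.

Given $D_{ij}(B)$, the number of its members who are neighbors of $j$ in $B'$ is binomial. By Lemma \ref{lem:far} the mean is $O(\log^{5/2}N)$. So w.h.p.\ this number is at most $\log^3N$ for all $i\ne j$.

Now let $\{i,k\}$ be far in $\g_{\tau^*}$. One possibility is that $i$ and $k$ have no common neighbor in $B'$. The expected number of such pairs is $O(N^{3/2})$. Otherwise they have a common neighbor $j$ in $B'$, and one of the two links, say $ij$, is bad. Since $B\subset\g_{\tau^*}$, we then have $k\in D_{ij}(B)$. Each bad link therefore accounts for at most $2\log^3N$ far pairs. In total, w.h.p.\ at most $N^{3/2}\log^{1/4}N=o(t^*)$ pairs are far in $\g_{\tau^*}$.

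\textit{Step 4: saturation.} A single severance can make a pair far only if the pair has at most one common neighbor, and then at most two links can have this effect. The expected number of pairs with at most one common neighbor in $B$ is
\[
O\big(N^2(1+Np^2)e^{-Np^2}\big)=O(N^{3/2}\log^3N).
\]
Under \eqref{eq:all} the network contains $B$ throughout $[\tau_1,\tau_2]$. So w.h.p.\ the expected rate at which far pairs are created stays below $N^{3/2}\log^{25/8}N$ on $[\tau^*,\tau_2]$. Stop the process if this bound fails, and apply Markov's inequality. It follows that w.h.p.\ at most $N^{3/2}\log^{1/4}N$ far pairs are created in $(\tau^*,\tau_2]$, counted with multiplicity.

By Lemma \ref{lem:consent}(3), each new ordinary link removes at least one far pair. Hence only $o(t^*)$ ordinary links are formed in $(\tau^*,\tau_2]$. Finally, $B\subset M_{\tau^*}$, and w.h.p.\ both graphs have $(1+o(1))t^*$ links. So throughout $[\tau_1,\tau_2]$ the ordinary links of the network differ from those of $M_{\tau^*}$ in $o(t^*)$ elements. W.h.p.\ this interval contains all the periods in part 2, and $M_{\tau^*}$ differs from the meeting graph at period $t^*$ in $o(t^*)$ pairs.
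\end{proof}

\subsection{Persistence}

Theorem \ref{thm:top} covers a time in which most links are never reconsidered. One might suspect that the network unravels once they are. The next theorem shows that it does not, over a horizon in which the average pair meets an unbounded number of times.

\begin{thm}\label{thm:pers}
Fix $\theta\in(0,1/4)$. For any $\kappa$, w.h.p.\ the following hold simultaneously for all $t$ with $t^*\le t\le\theta N^2\log N$:
\begin{enumerate}
\item $\g(t)$ is connected.
\item At most $N^{2-(1-4\theta)/6+o(1)}$ pairs are far.
\item There are at most $N^{3/2+2\theta+o(1)}$ ordinary links.
\end{enumerate}
In particular, the last two quantities are $o(N^2)$.
\end{thm}

At the end of this horizon, the early links that have escaped review put only a fraction $N^{-4\theta+o(1)}$ of the pairs within distance two. We use those links only for connectedness and for the following weak property.

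\begin{defn}
A network is $\varphi$-joined if there is a link between any two disjoint sets of $\varphi$ agents.
\end{defn}

In a joined network, individual incentives correct both a shortage and an excess of links. Put $m=4\varphi$, and let $q_i(\g)$ be the number of $i$'s neighbors who are not high-value. We measure shortage and excess by
\[
\Phi(\g)=\sum_i|F_i(\g)|,\qquad Y_i(\g)=\big(q_i(\g)+\min\{|F_i(\g)|,m\}-2m\big)^+.
\]
Thus $\Phi$ is twice the number of far pairs, and
\begin{equation}\label{eq:count}
\#\{\text{ordinary links}\}\le\sum_iq_i\le2mN+\sum_iY_i.
\end{equation}
For a function $\Psi$ of the network, define
\[
\Psi^\uparrow(\g)=\sum_{e\in\g}\big(\Psi(\g-e)-\Psi(\g)\big)^+,\qquad
\Psi^\downarrow(\g)=\sum_{\text{pairs }e}\big(\Psi(\g)-\Psi(\g^e)\big)^+,
\]
where $\g^e$ is the network that results if the pair $e$ meets.

\begin{lem}\label{lem:repair}
In any network, adding a link does not raise $\Phi$, and $\Phi^\uparrow\le2N^2$. If $\g$ is $\varphi$-joined, then:
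\begin{enumerate}
\item If $xN\ge16rm$ and $\Phi(\g)\ge2xN^2$, then $\Phi^\downarrow(\g)\ge x^3N^3/(2m)$.
\item A link formed by mutual consent does not raise $Y_i$. Moreover, $Y_i^\uparrow(\g)\le2m$ and $Y_i^\downarrow(\g)\ge Y_i(\g)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pers}]
We prove the claims on the time interval $[\tau_1,T]$, where $T=2\theta\log N+1$. W.h.p.\ this interval contains all the periods in question.

1: By \eqref{eq:sandwich} and \eqref{eq:all}, w.h.p.\ the network contains $B(\tau_1,T)$ throughout. This graph has link probability $p\ge\gamma N^{-1/2-2\theta}\sqrt{\log N}$, so it is connected w.h.p.

For the other two parts, let $\varphi=\lceil N^{1/2+2\theta}\log N\rceil$. Since $p\varphi\ge3\log N$, the probability that $B(\tau_1,T)$ is not $\varphi$-joined is at most
\begin{equation}\label{eq:joined}
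N^{2\varphi}e^{-p\varphi^2}\le N^{-\varphi}.
\end{equation}
Let $\zeta$ be the first time $u\ge\tau_1$ at which $\g_u$ is not $\varphi$-joined. It is a stopping time, and $\zeta>T$ w.h.p.

2: Put $x=(32m/N)^{1/3}=N^{-(1-4\theta)/6+o(1)}$. Since $m=o(N)$, we have $xN\ge16rm$ for large $N$. The graph $B(\tau_1,\tau_1)$ has $O(N^{3/2}\log^2N)$ far pairs in expectation, so w.h.p.\ $\Phi(\g_{\tau_1})<2xN^2$.

A meeting of $i$ and $j$ can change whether a pair is far only if the pair contains $i$ or $j$. So it changes $\Phi$ by at most $4N$. For $0\le y\le1$ we have $e^y-1\le2y$ and $e^{-y}-1\le-y/2$. Before $\zeta$, whenever $\Phi\ge2xN^2$, Lemma \ref{lem:repair} gives
\[
2\Phi^\uparrow-\tfrac12\Phi^\downarrow\le4N^2-8N^2<0.
\]
Hence $\exp(\Phi/(4N))$ is a supermartingale in this region. Each time $\Phi$ enters the region it is at most $2xN^2+4N$. By optional stopping, it then reaches $3xN^2$ before leaving the region and before $\zeta$ with probability at most $e^{1-xN/4}$. W.h.p.\ there are fewer than $N^3$ periods before time $T$. A union bound shows that w.h.p.\ $\Phi<3xN^2$ throughout.

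3: At time $\tau_1$, w.h.p.\ all degrees are at most $2N\tau_1<m$, so every $Y_i$ is zero. By Lemma \ref{lem:repair}(2), the expected sum of all upward jumps of the $Y_i$ between $\tau_1$ and $\min\{\zeta,T\}$ is at most $2mNT$. By Markov's inequality, w.h.p.\ $\sum_iY_i\le mN\log^2N$ throughout. Now apply \eqref{eq:count}.
\end{proof}

One might expect high-value agents, when they are numerous, to become a core to which everybody else attaches. Over our horizon they instead shed their links to the rest.

\begin{prop}\label{prop:detach}
Fix $\eta>0$ and $\theta\in(0,1/4)$, and suppose that $\eta N\le n_h\le(1-\eta)N$. W.h.p., from period $2N^2/\log^3N$ to period $\theta N^2\log N$, every meeting between a high-value agent and an agent who is not high-value ends without a link. At the latter period there are $N^{3/2-2\theta+o(1)}$ links between the two groups.
\end{prop}
\begin{proof}See Appendix.\end{proof}

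This also indicates why our argument stops at $\theta=1/4$. At that value the exponent in Proposition \ref{prop:detach} falls to one, and the network can no longer be expected to remain $o(N)$-joined.

\subsection{Social Welfare}

Let $V=\sum_jf_j$, and let $V'$ be the same sum without the low-value agents. If $i$ is high-value, let $\pi_i(t)$ be the sum of $(1-\delta)f_j-c$ over the high-value agents $j$ whom $i$ has met by period $t$. Otherwise let $\pi_i(t)=0$. Write $\g^C(t)$ for the network that the same meetings produce under complete information.

\begin{thm}\label{thm:welf}
Fix $\theta\in(0,1/4)$. For any $\kappa$, w.h.p.\ the following hold simultaneously for all $t$ with $t^*\le t\le\theta N^2\log N$:
\begin{enumerate}
\item $\sum_i|u_i(\g(t))-\delta V-\pi_i(t)|=o(N^2)$.
\item If $n_h=o(N)$, then $W(\g(t))=(1-o(1))W^*$.
\item If also $t\ge N^{3/2}\log N$, then
\[
W(\g(t))-W(\g^C(t))=\delta\big(NV-(N-n_l)V'\big)+o(N^2).
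\]
If in addition $n_l\ge\eta N$ for a fixed $\eta>0$, then all but $o(N)$ agents earn at least $\delta a\eta N/2$ more under incomplete than under complete information.
\end{enumerate}
\end{thm}

\begin{proof}
1: An agent $j$ at distance two from $i$ contributes exactly $\delta f_j$ to $u_i$. A link between high-value agents contributes $\delta f_j$ plus the corresponding term of $\pi_i(t)$. In the remaining cases $j=i$, or $j$ is far from $i$, or $ij$ is an ordinary link. The contribution then differs from $\delta f_j$ by at most $b+c$. By Theorem \ref{thm:pers} there are $o(N^2)$ such cases.

2: Let $s_{ij}=(1-\delta)(f_i+f_j)-2c$. In any network, the pair $ij$ contributes at most $\delta(f_i+f_j)+s_{ij}^+$ to welfare. Hence
\[
W^*\le\delta NV+\sum_{i<j}s_{ij}^+.
\]
We have $s_{ij}>0$ only if $i$ or $j$ is high-value, so the last sum is $o(N^2)$. Part 1 gives $W(\g(t))\ge\delta NV-o(N^2)$, and $\delta NV\ge\delta aN^2$.

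3: Under complete information nobody consents to a link with an isolated low-value agent. These agents therefore stay isolated and earn zero. We claim that
\begin{equation}\label{eq:complete}
\sum_{i:f_i\ge c}|u_i(\g^C(t))-\delta V'-\pi_i(t)|=o(N^2).
\end{equation}
Let $n=N-n_l$. The left side is always $O(n^2)$, so we may assume $n\ge N/\sqrt{\log N}$. Among these $n$ agents, any two in different components consent, because their values are at least $c$. So Lemma \ref{lem:consent} holds for them, with ``strangers'' meaning agents who have never been connected. Their pairs meet at rate one, and the proof of Theorem \ref{thm:pers} applies to them with any $\theta'\in(\theta,1/4)$. It covers the times from $\sqrt{\log n/(2n)}$ to $2\theta'\log n$, which w.h.p.\ include all periods from $N^{3/2}\log N$ to $\theta N^2\log N$. The argument of part 1 now gives \eqref{eq:complete}.

Summing over agents yields the welfare formula, since the terms $\pi_i(t)$ cancel. Up to errors of total size $o(N^2)$, a low-value agent gains $\delta V$ and any other agent gains $\delta(V-V')$. Both amounts are at least $\delta an_l$, which proves the last claim.
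\end{proof}

\begin{exmp}
Let values be $1$ or $3$ with equal probability, and let $c=2$ and $\delta=0.8$. Then $\E[f(x)]=c$, and nobody is high-value. For a typical type vector and $t$ as in part 3, welfare is $(1.6+o(1))N^2$ under incomplete information, which is asymptotically first best. Under complete information it is $(0.6+o(1))N^2$. If every agent happens to have value $1$, the two figures are $(0.8+o(1))N^2$ and zero.
\end{exmp}

The restriction on $n_h$ in part 2 cannot be dropped. A link between a high-value agent and another agent may have $s_{ij}>0$ and still be refused by the former. Adding a star to all pairs with $s_{ij}>0$ attains the upper bound on $W^*$ within $O(N)$. So by part 1, the loss is the sum of $s_{ij}^+$ over such mixed pairs and over the high-value pairs that have not yet met, up to $o(N^2)$.

\section{Alternative Regimes and the Infinite Horizon}

We now give two settings in which the restriction on the horizon can be removed.

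Several results of \cite{SV} take $\delta$ close to one for a given population. In that regime the ultimate topology can be identified. Let $\mathcal T$ be the set of pairs whose first meeting joins two different components of the meeting graph. This is the minimum spanning tree of the complete graph weighted by first meeting times, and it does not depend on types. Let $\mathcal S$ be its smallest subtree containing all agents who are not low-value.

\begin{prop}\label{prop:tree}
Fix $\eta>0$. Suppose that $1-N^{-3}\le\delta<1$ and $\eta N\le n_l\le(1-\eta)N$. For large $N$ the process converges almost surely to a stable network. W.h.p.\ this network differs from $\mathcal S$ in at most $N^{1/3+o(1)}$ links. There is $\eta'>0$ such that w.h.p.\ at least $\eta'N$ low-value agents remain linked forever and at least $\eta'N$ end up isolated.
\end{prop}
\begin{proof}See Appendix.\end{proof}

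Here the permanent fate of almost every low-value agent is settled by his position in a tree formed by chance.

Return now to fixed $\delta$. Ignorance supplies arbitrary links only once, whereas errors in the spirit of \cite{JWa} supply them forever. Suppose that at each meeting, independently with probability $\epsilon_N$, a fair coin decides whether the meeting ends with a link.

\begin{prop}\label{prop:errors}
Suppose that $\epsilon_N\to0$ and $N\epsilon_N/\log N\to\infty$. The network has a unique limiting distribution as $t\to\infty$. Under this distribution, w.h.p.\ it is connected and has $o(N^2)$ far pairs and $o(N^2)$ ordinary links. If $n_h=o(N)$, its welfare is $(1-o(1))W^*$ w.h.p.
\end{prop}
\begin{proof}See Appendix.\end{proof}

For instance, about $\log^2N$ erroneous links per agent suffice. On their own, these links would leave almost all pairs at a distance that grows with $N$. The short distances are again produced by the agents' deliberate choices.

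\section{Conclusion and Future Research}

In a large population, the effect of incomplete information found in \cite{SV} is typical. Under Assumption \ref{a}, a brief period of ignorance leads to a connected network that includes everyone. Informed and myopic agents then maintain short distances for a number of periods of order $N^2\log N$. If high-value agents are rare, they obtain almost all the attainable welfare during that time. The history of meetings decides which links exist, but to first order it does not affect welfare.

The main open question is the limit $t\to\infty$ with fixed decay and no errors. We have not shown that the process converges in that case, or that most low-value agents stay linked. Lemma \ref{lem:repair} does restrict the possible outcomes. In a stable network $\Phi^\downarrow=Y_i^\downarrow=0$, so a stable network that is $o(N)$-joined has $o(N^2)$ far pairs and $o(N^2)$ ordinary links. When $n_h=o(N)$, stable networks that lose a fixed share of welfare must therefore contain two groups of linear size with no link between them.

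Our estimates are asymptotic, and the population size that they require may be very large when $r$ is large. It would be useful to find the size at which the contagion becomes likely. It would also be interesting to know whether the results survive when agents draw inferences from the entire formation history, so that refusals damage reputations.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{lem:consent}]
Adding a link increases no distance, and every value, known or expected, is at least $a$.

1: Strangers are in different components, so the partner alone contributes $\E[f(x)]\ge c$.

2: Each of the $r$ agents moves from distance at least three to distance two, or from distance at least four to distance at most three. Each contributes a gain of at least $\delta^2(1-\delta)a$.

3: Let $j$ be high-value. If $i$ knows this, he gains at least $(1-\delta)f_j\ge c$. Otherwise part 1 applies. Under the hypothesis of the second claim, $d_{ij}=2$, so $i$ knows $f_j$. A path from $i$ to $k\ne j$ through the new link reaches a neighbor of $j$ in two steps, and $i$ can already reach that neighbor in at most two steps. So only the distance to $j$ changes, and the gain is $(1-\delta)f_j<c$.
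\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ignite}]
In this proof we measure time by $s=N\tau$, so that each pair meets at rate $1/N$. Let $R=r+11$. Call an agent \textit{established} once he has been linked to $R$ distinct agents, not necessarily at the same time. Let $Z(s)$ be the set of agents not yet established at time $s$.

Call the components of the meeting graph at $s=1/2$ \textit{clusters}. A \textit{seed} is the center of a cluster that is a star with $R$ leaves. Every pair in the tree $\mathcal T$ of Section 5 links at its first meeting, because its members are then strangers. In particular, seeds are established at $s=1/2$.

\medskip
\textit{Step 1: regularity.} For a suitable constant $\alpha>0$, the following hold w.h.p.
\begin{itemize}
\item[(A1)] There are at least $\alpha N$ seeds.
\item[(A2)] At $s=N^{1/10}$ and at $s=N^{1/4}$, all degrees in the meeting graph are at most $2s$.
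\item[(A3)] Each agent belongs to at most two pairs that meet more than once by $s=N^{1/4}$.
\item[(A4)] In the meeting graph at $s=N^{1/4}$, for all $i\ne j$, at most eight neighbors $k\neq i$ of $j$ are within distance two of $i$ once $j$ is deleted.
\end{itemize}
Indeed, the expected number of seeds is asymptotic to $N2^{-R}e^{-(R+1)/2}/R!$, and Chebyshev's inequality gives (A1). The Chernoff bound gives (A2). Property (A3) fails with probability at most $N^4(N^{-3/2})^3=o(1)$. For (A4), condition on the graph with $j$ deleted. If its degrees obey (A2), at most $5N^{1/2}$ agents are within distance two of $i$. Agent $j$ meets nine of them with probability $O(N^{-9/4})$, and a union bound over $i,j$ applies.

Let $\mathcal A$ be the intersection of these events. Whenever we compare a count of meetings with a Poisson variable below, we stop at the first time that a bound used for its rate is violated. On $\mathcal A$ we have two facts.
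\begin{itemize}
\item[(F1)] Until $s=N^{1/4}$, everyone consents to a link with an established agent.
\item[(F2)] For $1/2\le s\le N^{1/10}$, an agent with an established neighbor acquires new partners at rate at least $\alpha/2$.
\end{itemize}
For (F1), let $i$ meet an established agent $j$. By (A3), $j$ has at least $R-3=r+8$ current neighbors other than $i$. By (A4), at least $r$ of them are far from $i$ in the absence of $ij$, so Lemma \ref{lem:consent}(2) applies.

For (F2), let $j$ have an established neighbor $k$. Suppose that $j$ meets a seed $y$ whose distance from him in the current meeting graph is at least six. By (F1), $j$ consents. The neighbors of $k$ are within distance two of $j$ and at distance at least four from $y$, so $y$ consents too. By (A2), the distance requirement excludes only $O(N^{1/2})$ seeds. This proves (F2).

By (F1), it suffices to show that w.h.p.\ $Z(N^{1/10})$ is empty.

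\medskip
\textit{Step 2: most agents are established quickly.} Let $\ell$ be either $\lceil\log^{1/4}N\rceil$ or $\lceil\log^2N\rceil$. We claim that for every agent $v$,
\begin{equation}\label{eq:quick}
\PP\big(\mathcal A\cap\{v\in Z(3\ell^3)\}\big)\le e^{-\gamma\ell}+6\ell^5/N.
\end{equation}

We first find a short path in $\mathcal T$ from $v$ to a seed. Condition on the meetings up to $s=1/2$, and assume (A1). The first meeting times of pairs in different clusters are then independent and identically distributed. Let $K$ initially be the cluster of $v$. Repeatedly take the pair between $K$ and its complement with the earliest first meeting, and add the cluster of its outer member to $K$. Stop after $\ell$ steps, or earlier if $K$ contains a seed or a cluster with more than $\ell$ members.

Each chosen pair belongs to $\mathcal T$, because it is the first to meet across a cut. Also $\mathcal T$ contains a spanning tree of each cluster. So $K$ is connected in $\mathcal T$. By symmetry, given the previous steps, the outer member of the chosen pair is uniform on the complement of $K$. This complement has at least $N/2$ members. There are three ways in which the exploration can fail.
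\begin{itemize}
\item It may take $\ell$ steps without finding a seed. This has probability at most $(1-\alpha)^\ell$.
\item It may find a cluster with more than $\ell$ members. Comparison with a branching process of mean at most $1/2$ shows that the expected fraction of agents in such clusters is at most $e^{-\gamma\ell}$. Averaged over the clusters, the probability of this failure is at most $2(\ell+1)e^{-\gamma\ell}$.
\item A chosen pair may first meet after time $\ell$. At each step, the pairs between the most recently added cluster and the complement of $K$ have not yet been examined, and there are at least $N/2$ of them. So this failure has probability at most $\ell e^{-(\ell-1/2)/2}$.
\end{itemize}
Thus, outside an event of probability $e^{-\gamma\ell}$, (A1) implies that $\mathcal T$ contains a path $v_0,v_1,\dots,v_h=v$ such that $v_0$ is a seed, $h\le2\ell^2$, and all its pairs first meet by time $\ell$. Choose such a path by a fixed rule that uses only the first meetings up to time $\ell$.

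The waits between first and second meetings are independent of all first meeting times. So the probability that some pair on the path meets again by time $3\ell^3$ is at most $2\ell^2\cdot3\ell^3/N$. If none does, the path stays in the network during $[\ell,3\ell^3]$. Suppose that $v_{k-1}$ is established at time $k\ell$. By (F2), $v_k$ is then established at time $(k+1)\ell$, outside an event of probability at most
\[
\PP\big(\mathrm{Poisson}(\alpha\ell/2)<R\big)\le e^{-\gamma\ell}.
\]
Summing over $k\le h$ proves \eqref{eq:quick}.

\medskip
\textit{Step 3: severance stops.} Let $s_1<s_2$ be the two values of $3\ell^3$, so that $s_1=O(\log^{3/4}N)$ and $s_2=O(\log^6N)$. By \eqref{eq:quick} and Markov's inequality, w.h.p.
\[
|Z(s_1)|\le N/\log^7N,\qquad|Z(s_2)|\le\log^{11}N.
\]
By (F1), a link can be severed at time $s$ only if it has a member in $Z(s)$. There are at most $R|Z(s)|$ such links, and each meets at rate $1/N$. Since $Z(s)$ only shrinks, the integrated rate of severance on $(s_1,N^{1/10}]$ is w.h.p.\ at most
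\[
Rs_2/\log^7N+RN^{-9/10}\log^{11}N=o(1).
\]
So w.h.p.\ no link is severed in this interval.

\medskip
\textit{Step 4: everyone is established.} W.h.p.\ the number of agents who have met nobody by time $s_1$ is $(1+o(1))Ne^{-s_1}=N^{1-o(1)}$. Let $J$ consist of those among them who are established at time $s_2$. Then $|J|=N^{1-o(1)}$ as well. So w.h.p.\ each $z\in Z(s_2)$ meets some $y\in J$ during $(s_2,s_2+N^{1/20}]$.

If $z$ and $y$ are strangers at that meeting, they link. If not, they have been connected at some time, necessarily after $s_1$, and by Step 3 they still are. Hence every agent is connected to an established agent from time $s_2+N^{1/20}$ until time $N^{1/10}$.

During this time, as long as $Z$ is non-empty, one of its members has an established neighbor. By (F2), that member becomes established within a further time $\log^2N$, outside an event of probability $e^{-\gamma\log^2N}$. We need to repeat this at most $\log^{11}N$ times. So w.h.p.\ $Z$ is empty at time $s_2+N^{1/20}+\log^{13}N<N^{1/10}$.
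\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
Delete $j$, and let $d$ be the degree of $i$. By the Chernoff bound, $|d-Np|\le N^{1/3}$ except with probability $\exp(-N^{1/7})$. Given $i$'s neighbors, each of the other $N-2-d$ agents is far from $i$ independently with probability $(1-p)^d$. This equals $(1+o(1))e^{-Np^2}$, because $pN^{1/3}\to0$ and $dp^2\to0$. The resulting binomial variable has mean at least $(1-o(1))\sqrt N$. A second Chernoff bound, with relative error $N^{-1/10}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
Adding a link creates no far pair. If a pair is within distance two, fix a path of length at most two between its members. Only the removal of a link on this path can make the pair far. Hence $\Phi^\uparrow\le2N^2$.

Now let $\g$ be $\varphi$-joined. We first show:
\begin{itemize}
\item[$(*)$] If $|X|\ge\varphi$, then fewer than $m$ agents have at most $|X|/m$ neighbors in $X$.
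\end{itemize}
Choose $\ell=\lfloor|X|/\varphi\rfloor\ge|X|/(2\varphi)$ disjoint blocks of size $\varphi$ in $X$. Say that an agent \textit{misses} a block if he has no neighbor in it. Fewer than $\varphi$ agents outside a block miss it, so fewer than $2\varphi$ agents miss it in all. Hence fewer than $4\varphi=m$ agents miss $\ell/2$ or more blocks. Every other agent has more than $\ell/2\ge|X|/m$ neighbors in $X$. This proves $(*)$.

1: Let $S=\{i:|F_i|\ge xN\}$. Since $\Phi\le|S|N+xN^2$, we have $|S|\ge xN\ge16m$. By $(*)$, for each $i\in S$, all but at most $m$ agents have more than $xN/m\ge r$ neighbors in $F_i$. Consider the pairs in $S$ in which each member has more than $xN/m$ neighbors far from the other. Their number is at least
\[
\binom{|S|}2-|S|m\ge\frac{|S|^2}4\ge\frac{x^2N^2}4.
\]
Such a pair is not linked, since otherwise the neighbors of one member would be within distance two of the other. If it meets, both consent by Lemma \ref{lem:consent}(2), and $\Phi$ falls by at least $2xN/m$. This gives the bound on $\Phi^\downarrow$.

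2: We have $Y_i=0$ whenever $q_i\le m$. So if $q_i<m$, then $Y_i$ is zero before and after any single change, and there is nothing to prove.

Suppose that $q_i\ge m$. Let $U$ be the set of agents $k\ne i$ who have at most one common neighbor with $i$. Applying $(*)$ to the set of $i$'s neighbors gives $|U|<m$. Moreover $F_i\subset U$, and this remains true after the removal of any one link.

If a link formed by consent raises $q_i$ by one, it lowers $|F_i|$ by at least one, by Lemma \ref{lem:consent}(3). Since $|F_i|<m$, it does not raise $Y_i$. Any other new link leaves $q_i$ unchanged and does not enlarge $F_i$.

A removal raises $Y_i$ by at most the number of agents whom it puts into $F_i$. Each member of $U$ can be put there by at most two links. Hence $Y_i^\uparrow\le2m$.

Finally, suppose that $Y_i>0$. Each member of $U$ can be put into $F_i$ by at most one of $i$'s own links. So $i$ has at least $q_i-m\ge Y_i$ links to agents who are not high-value whose removal leaves $F_i$ unchanged. By Lemma \ref{lem:consent}(3), he severs any such link when the pair meets, and this lowers $Y_i$ by one. Hence $Y_i^\downarrow\ge Y_i$.
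\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:detach}]
Let $T=2\theta\log N+1$. Fix a high-value agent $i$ and an agent $k\ne i$. Count the other high-value agents $y$ with $iy\in M_{\tau_2}$ and $yk\in B(\tau_1,T)$. This count is binomial with mean $N^{1/2-2\theta+o(1)}$, so w.h.p.\ it is at least two for all $i$ and $k$. Under \eqref{eq:all}, these agents are common neighbors of $i$ and $k$ throughout $[\tau_2,T]$. Hence $F_i$ is empty during this interval, even after the removal of one link. By Lemma \ref{lem:consent}(3), $i$ refuses everyone who is not high-value.

By Step 4 in the proof of Theorem \ref{thm:top}, w.h.p.\ the number of links between the two groups at time $\tau_2$ has order $t^*$. Those present at a time $u\in[\tau_2,T]$ are exactly those whose pairs have not met since. Each pair avoids meeting independently with probability $e^{-(u-\tau_2)}$. So w.h.p.\ the number remaining is $N^{3/2-2\theta+o(1)}$ at both $u=T-2$ and $u=T$. Period $\theta N^2\log N$ falls between these times w.h.p.
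\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Call an agent \textit{valuable} if he is not low-value. A new link within a component yields a gain of at most $bN(1-\delta^N)\le b/N<c$. So the network is always a forest.

Suppose that $i$ and $j$ meet, that they are in different components in the absence of $ij$, and that $j$'s component contains a valuable agent. Agent $i$ assesses that agent's value as at least $c$, whether or not he knows it. His gain is at least $c$ if that agent is $j$, and at least $a+\delta^Nc\ge c$ otherwise. So $i$ consents. It follows that a path between two valuable agents is never broken, and that two valuable agents who meet are connected forever after. Almost surely, all valuable agents eventually lie in one tree. Its smallest subtree $\mathcal S'$ containing them never changes afterwards.

From any later state, the following meetings lead to $\mathcal S'$. First let every pair meet once, which makes information complete. Then repeatedly let a low-value leaf meet his neighbor, who severs the link. Once information is complete, $\mathcal S'$ is stable, because isolated low-value agents are refused. The state space is finite, so the process converges to $\mathcal S'$ almost surely.

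Now let $\tau=\log^2N/N$. W.h.p.\ both $M_\tau$ and its restriction to the valuable agents are connected. The expected number of pairs of $\mathcal T$ that have met twice by time $\tau$ is at most $\log^2N$. So w.h.p.\ the forest $\g_\tau$ contains $\mathcal S'$ and all but $\log^3N$ links of $\mathcal T$. It therefore has at most $\log^3N$ links outside $\mathcal T$, each of which closes one cycle with $\mathcal T$.

For two valuable agents, the symmetric difference of their paths in $\g_\tau$ and in $\mathcal T$ is a sum modulo two of some of these cycles. So $\mathcal S'$ and $\mathcal S$ agree outside these cycles. By \cite{ABR}, the minimum spanning tree of the complete graph with independent, identically distributed continuous weights has expected diameter $O(N^{1/3})$. Hence w.h.p.\ the cycles contain at most $N^{1/3}\log^5N$ links in all.

Finally, by Chebyshev's inequality, w.h.p.\ a linear number of the components of $M_{1/(2N)}$ are stars with a low-value center and three valuable leaves. These stars lie in $\mathcal T$, so their centers lie in $\mathcal S$. A tree has at least as many leaves as vertices of degree three or more, so $\mathcal T$ has a linear number of leaves. Given its size, the set of leaves is uniformly distributed by symmetry. Hence w.h.p.\ a linear number of leaves are low-value, and these lie outside $\mathcal S$. Both counts carry over to $\mathcal S'$.
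\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:errors}]
Write $\epsilon=\epsilon_N$. Almost surely every pair is eventually linked by an error, so information becomes complete. The network is then an irreducible and aperiodic finite Markov chain. Its stationary distribution is the same in discrete and in continuous time, and we work under this distribution.

The pairs whose latest meeting was decided by the coin in favor of a link form a subnetwork with law $G(N,\epsilon/2)$. It is connected w.h.p. Let $\varphi=\lceil6\log N/\epsilon\rceil=o(N)$ and $m=4\varphi$, and let $\mathcal J$ be the event that the network is $\varphi$-joined. As in \eqref{eq:joined}, $\mathcal J$ fails with probability at most $N^{-\varphi}$.

In stationarity, the expected upward and downward rates of change of any function of the network are equal. For $\Phi$, the upward rate is at most $2N^2$ and the downward rate is at least $(1-\epsilon)\Phi^\downarrow$. By Lemma \ref{lem:repair}(1), for each fixed $x>0$,
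\[
\PP\big(\mathcal J\cap\{\Phi\ge2xN^2\}\big)\le\frac{4m}{(1-\epsilon)x^3N}\to0.
\]

A link formed by the coin raises $Y_i$ by at most one, and only if it contains $i$. So by Lemma \ref{lem:repair}(2), the upward rate of $Y_i$ is at most $2m+\epsilon N$ on $\mathcal J$. Elsewhere it is at most $N^3$. On $\mathcal J$ the downward rate is at least $(1-\epsilon)Y_i$. Hence
\[
(1-\epsilon)\,\E[Y_i\mathbf 1_{\mathcal J}]\le2m+\epsilon N+N^{3-\varphi}=o(N).
\]
By \eqref{eq:count} and Markov's inequality, w.h.p.\ there are $o(N^2)$ ordinary links. If $n_h=o(N)$, the number of other links is also $o(N^2)$, and the welfare claim follows as in the proof of Theorem \ref{thm:welf}.
\end{proof}

\end{document}
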